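# COMPARING COMPLETE-DATA SPACES WITH ONE QUADRATIC FORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Fessler and Hero says that processing a complete-data space (CDS) by a parameter-free mechanism can neither increase its conditional Fisher information nor slow the associated expectation-maximization (EM) algorithm. This paper gives a short, self-contained proof. The rates compared are worst-case root-convergence factors at a common interior fixed point, where the model is smooth, the updates are continuous, and the observed information is positive definite. The information inequality is proved by the classical Kullback-Leibler argument. The simplification is in the passage from information to convergence rate. Expanding a single square gives local convergence and matching upper and lower bounds on the rate, with no appeal to the spectral theory of iterations.

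## INTRODUCTION

An EM algorithm [1] is determined by a choice of CDS, and different choices converge at different speeds. Fessler and Hero [2, Theorem 2] gave a rule for comparing them: if $\mathbf X_2$ is obtained from $\mathbf X_1$ without reference to the parameter, then $\mathbf X_2$ carries no more conditional Fisher information, and its algorithm is asymptotically at least as fast. They deferred the proof to a separate manuscript.

The first half of this theorem has short classical proofs, through Kullback-Leibler distance [3] or the chain rule for Fisher information [4]. Most of the work is in the second half. It requires an upper bound on the error of one nonlinear iteration and a *lower* bound on the error of another. The established route has four steps:

1. Compute the Jacobian of the EM update [1].
2. Bound the rate above by its spectral radius, using the adapted norm of Ostrowski's theorem [5, §10.1].
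3. Show separately that the bound is sharp despite the nonlinear remainder, using the linear convergence theorem [5, §10.1].
4. Compare the two spectral radii [2, Lemma 1], [6].

We keep the first-order expansion behind step 1 and replace steps 2–4 by one inequality. To each trial rate $r$ we attach a quadratic form $q_r$ in the error, and show that $q_r/r^{2i}$ does not decrease with the iteration number $i$. A negative definite form then bounds the rate above by $r$, and a form that takes a positive value bounds it below by $r$. The form visibly increases with the information in the CDS, which gives the theorem.

The algebra behind this inequality is the energy identity of the Ostrowski-Reich and Householder-John theorems on linear splittings [7, 8], here applied to a splitting scaled by $r$. Using an indefinite form to force growth goes back to Lyapunov and Chetaev [9]. For EM, monotone convergence in norm is studied in [10], positive definite Lyapunov functions give upper bounds in [11], and a recent spectral treatment is [12]. Douc and Le Corff [13] obtain asymptotic rates without assuming a differentiable update, as we do. We know of no earlier use of the scaled identity to compare EM algorithms.

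## EM ALGORITHM FOR AN ADMISSIBLE CDS

Fix an observation $\mathbf y$ of a random vector $\mathbf Y$ with density $g(\mathbf y;\theta)$, where $\theta\in\Theta\subset\mathbb R^p$, and let $L(\theta)=\log g(\mathbf y;\theta)$. We write $E_\theta$ for expectation given $\mathbf Y=\mathbf y$ under the parameter $\theta$. A prime denotes transpose, and $\mathbf A\le\mathbf B$ means that $\mathbf B-\mathbf A$ is nonnegative definite.

**Definition 1** [2]**.** *A CDS $\mathbf X$ with density $f(\mathbf x;\theta)$ is* admissible *if the conditional law $f(\mathbf y|\mathbf x)$ of $\mathbf Y$ given $\mathbf X$ does not involve $\theta$.*

By Bayes' rule, $\mathbf X$ has conditional density $f(\mathbf x|\mathbf y;\theta)=f(\mathbf x;\theta)/g(\mathbf y;\theta)$ with respect to the parameter-free measure $f(\mathbf y|\mathbf x)\,d\mathbf x$. This convention accommodates Dirac deltas. Define

$$H(\theta;\bar\theta)=E_{\bar\theta}\{\log f(\mathbf X|\mathbf y;\theta)\}.$$

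Another reference measure would only add to $H$ a function of $\bar\theta$, changing neither the algorithm nor the derivatives in $\theta$. The EM algorithm is $\theta^{i+1}=M(\theta^i)$, where $M$ is given by the following two steps.

E-step:
$$Q(\theta;\bar\theta)=E_{\bar\theta}\{\log f(\mathbf X;\theta)\}=H(\theta;\bar\theta)+L(\theta).$$

M-step:
$$M(\bar\theta)\in\arg\max_\theta Q(\theta;\bar\theta).$$

At a point $\theta^*$, the conditional, observed, and total information matrices are

$$\mathbf H=-\nabla^{20}H(\theta^*;\theta^*),\qquad \mathbf L=-\nabla^2L(\theta^*),\qquad \mathbf F=\mathbf H+\mathbf L.$$

Here $\nabla^{10}$ and $\nabla^{20}$ denote the gradient and Hessian in the first argument. The matrix $\mathbf H$ is written $\mathbf H_{\mathbf X|\mathbf y}$ in [2].

**Definition 2.** *An admissible CDS is* regular *at an interior point $\theta^*$ of $\Theta$ if:*

- *(R1) $L$ is twice differentiable at $\theta^*$ and $\mathbf L$ is positive definite;*
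- *(R2) $\nabla^{10}H$ exists near $(\theta^*,\theta^*)$ and is jointly differentiable at that point;*
- *(R3) $M(\theta^*)=\theta^*$ and $M$ is continuous at $\theta^*$.*

These conditions spell out the setting of [2]. Positive definiteness is a hypothesis of Lemma 1 there. The rest underlies the linearization that [2] takes from [1], in which $M$ is differentiated at its fixed point.

As in [2], speed is measured by the root-convergence factor [5, §9.2]:

$$\rho_{\mathbf X}=\sup\ \limsup_{i\to\infty}\|\theta^i-\theta^*\|^{1/i},\tag{1}$$

where the supremum is over all EM sequences that converge to $\theta^*$.

We need the usual first-order description of one step for a regular CDS. From $\log t\le t-1$,

$$H(\theta;\bar\theta)-H(\bar\theta;\bar\theta)\le E_{\bar\theta}\left\{\frac{f(\mathbf X|\mathbf y;\theta)}{f(\mathbf X|\mathbf y;\bar\theta)}\right\}-1\le0.$$

Hence $\mathbf H\ge0$, so $\mathbf F$ is positive definite. Also $\nabla^{10}H(\theta;\theta)=0$ near $\theta^*$, so the derivatives of $\nabla^{10}H$ in its two arguments at $(\theta^*,\theta^*)$ are $-\mathbf H$ and $+\mathbf H$.

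For $\theta$ near $\theta^*$, the maximizer $M(\theta)$ is interior by (R3), and therefore

$$\nabla^{10}H(M(\theta);\theta)+\nabla L(M(\theta))=0.$$

Taking $\theta=\theta^*$ gives $\nabla L(\theta^*)=0$. Write $\mathbf e=\theta-\theta^*$ and $\mathbf e_+=M(\theta)-\theta^*$. Expanding the last display to first order yields

$$\mathbf F\mathbf e_+=\mathbf H\mathbf e+o(\|\mathbf e\|+\|\mathbf e_+\|)\qquad\text{as }\theta\to\theta^*.\tag{2}$$

## COMPARISON OF CONVERGENCE RATES

For a regular CDS and a trial rate $r$, define

$$\mathbf S_r=\mathbf H-r\mathbf F=(1-r)\mathbf H-r\mathbf L,\qquad q_r(\mathbf e)=\mathbf e'\mathbf S_r\mathbf e.\tag{3}$$

The polynomial $\det\mathbf S_r$ has leading coefficient $\pm\det\mathbf F\ne0$, so $\mathbf S_r$ is singular for only finitely many $r$.

**Lemma 1:** *If $0<r<1$ and $\mathbf S_r$ is nonsingular, then $q_r(\mathbf e_+)\ge r^2q_r(\mathbf e)$ for all $\theta$ in a neighborhood of $\theta^*$.*

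Proof: Put $\mathbf w=\mathbf e_+-r\mathbf e$. Then (2) reads $\mathbf S_r\mathbf e=\mathbf F\mathbf w+o(\|\mathbf e\|+\|\mathbf w\|)$. Since $\mathbf S_r$ is nonsingular, this forces $\|\mathbf e\|=O(\|\mathbf w\|)$, so the remainder is $o(\|\mathbf w\|)$. Expanding $q_r(r\mathbf e+\mathbf w)$ gives

$$\begin{aligned}q_r(\mathbf e_+)-r^2q_r(\mathbf e)&=2r\,\mathbf w'\mathbf S_r\mathbf e+\mathbf w'\mathbf S_r\mathbf w\\&=\mathbf w'(\mathbf H+r\mathbf F)\mathbf w+o(\|\mathbf w\|^2).\end{aligned}$$

This is nonnegative near $\theta^*$ because $\mathbf H+r\mathbf F$ is positive definite. □

The sign of $q_r$ decides which way this inequality bounds the rate.

**Lemma 2:** *Let $r$ be as in Lemma 1. If $\mathbf S_r$ is negative definite, then $\rho_{\mathbf X}\le r$. Otherwise $\rho_{\mathbf X}\ge r$. Moreover, $\rho_{\mathbf X}<1$.*

Proof: If $\mathbf S_r$ is negative definite, then $\sqrt{-q_r}$ is a norm. By Lemma 1, each step near $\theta^*$ multiplies the error in this norm by at most $r$, so $\rho_{\mathbf X}\le r$. Since $\mathbf S_1=-\mathbf L$, this case occurs for every trial rate close enough to 1. Thus $\rho_{\mathbf X}<1$, and sequences started sufficiently near $\theta^*$ converge to it without leaving any prescribed neighborhood.

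If the nonsingular matrix $\mathbf S_r$ is not negative definite, then $q_r(\mathbf v)>0$ for some $\mathbf v$. Start at $\theta^0=\theta^*+t\mathbf v$, with $t>0$ so small that the sequence converges to $\theta^*$ within the neighborhood of Lemma 1. Then

$$\|\mathbf S_r\|\,\|\theta^i-\theta^*\|^2\ \ge\ q_r(\theta^i-\theta^*)\ \ge\ r^{2i}q_r(t\mathbf v)>0,$$

so $\rho_{\mathbf X}\ge r$. □

We can now prove the theorem of Fessler and Hero. An index $k$ on $H$ or $\mathbf H$ refers to the CDS $\mathbf X_k$.

**Theorem 1:** *Let $\mathbf X_1$ and $\mathbf X_2$ be admissible, and suppose that*

$$f(\mathbf x_2,\mathbf x_1|\mathbf y;\theta)=f(\mathbf x_2|\mathbf x_1,\mathbf y)\,f(\mathbf x_1|\mathbf y;\theta),\tag{4}$$

*where $f(\mathbf x_2|\mathbf x_1,\mathbf y)$ is a Markov kernel, possibly deterministic, that does not involve $\theta$. Let $\theta^*$ be an interior point of $\Theta$.*

*(a) If each $H_k(\cdot\,;\theta^*)$ is twice differentiable at $\theta^*$, then $\mathbf H_2\le\mathbf H_1$.*

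*(b) If both spaces are regular at $\theta^*$, then $\rho_{\mathbf X_2}\le\rho_{\mathbf X_1}<1$.*

Proof: (a) For $\theta$ near $\theta^*$, let $\Lambda_k=f(\mathbf X_k|\mathbf y;\theta)/f(\mathbf X_k|\mathbf y;\theta^*)$. Under $\theta^*$, $\log\Lambda_k$ is integrable because $H_k(\cdot\,;\theta^*)$ is finite. By (4), $\Lambda_1$ is also the likelihood ratio of the pair $(\mathbf X_1,\mathbf X_2)$. Two changes of measure give

$$E_{\theta^*}\{\Lambda_1/\Lambda_2\}\le E_\theta\{1/\Lambda_2\}\le1,$$

where the inequalities allow for supports that vary with $\theta$. From $\log t\le t-1$ we get $E_{\theta^*}\{\log\Lambda_1-\log\Lambda_2\}\le0$. This says that $H_1(\cdot\,;\theta^*)-H_2(\cdot\,;\theta^*)$ has a local maximum at $\theta^*$. Its Hessian there is $\mathbf H_2-\mathbf H_1$, which is therefore $\le0$.

(b) Both factors are less than 1 by Lemma 2. Suppose that $\rho_{\mathbf X_1}<\rho_{\mathbf X_2}$, and choose $r$ strictly between them so that $\mathbf S_r$ is nonsingular for both spaces. By (a),

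$$(1-r)\mathbf H_2-r\mathbf L\ \le\ (1-r)\mathbf H_1-r\mathbf L.$$

Since $\rho_{\mathbf X_1}<r$, Lemma 2 shows that the right side is negative definite. Then so is the left side, and Lemma 2 gives $\rho_{\mathbf X_2}\le r$, a contradiction. □

The statement in [2] gives (4) and then calls the reverse kernel $f(\mathbf X_1|\mathbf X_2,\mathbf y)$ independent of $\theta$, apparently by a transposition of indices. Our proof uses only (4), so it applies with or without that clause.

The proof never computes either rate, but the classical formula [2, Theorem 1] follows as a by-product.

**Corollary 1:** *For a CDS regular at $\theta^*$, the factor $\rho_{\mathbf X}$ equals the spectral radius of $\mathbf I-(\mathbf H+\mathbf L)^{-1}\mathbf L$.*

Proof: This matrix is $\mathbf F^{-1}\mathbf H$, which is self-adjoint and nonnegative for the inner product $\mathbf u'\mathbf F\mathbf v$. Its spectral radius is therefore

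$$\lambda=\max_{\mathbf v\ne0}\frac{\mathbf v'\mathbf H\mathbf v}{\mathbf v'\mathbf H\mathbf v+\mathbf v'\mathbf L\mathbf v}\in[0,1).\tag{5}$$

By (3), $\mathbf S_r$ is negative definite exactly when $r>\lambda$. Lemma 2 then gives $\rho_{\mathbf X}=\lambda$. □

The quotient (5) increases with $\mathbf H$ whenever $\mathbf L$ is positive definite, so part (a) also orders the spectral radii themselves. That observation is standard. What it leaves to prove is that these numbers are the actual rates (1) of the nonlinear algorithms, and Lemmas 1 and 2 supply this.

## A GAUSSIAN EXAMPLE

Could Theorem 1 be strengthened to compare two sequences from a common starting point? It cannot, even for a linear Gaussian model. Let $\theta\in\mathbb R^2$, and take independent variables

$$\mathbf Y\sim N(\theta,\mathbf I),\qquad U\sim N(\theta_1+\theta_2,\,1),\qquad V\sim N(2\theta_1-\theta_2,\,2).$$

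The spaces $\mathbf X_1=(\mathbf Y,U,V)$ and $\mathbf X_2=(\mathbf Y,U)$ satisfy (4) and are regular at $\theta^*=\mathbf y$, with

$$\mathbf L=\mathbf I,\qquad \mathbf H_1=\begin{bmatrix}3&0\\0&3/2\end{bmatrix},\qquad \mathbf H_2=\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$

Here (2) has no remainder. The two algorithms multiply the error by $\operatorname{diag}(3/4,3/5)$ and $\mathbf H_2/3$ respectively. Thus $\rho_{\mathbf X_2}=2/3<3/4=\rho_{\mathbf X_1}$, in agreement with Theorem 1.

From the initial error $(0,1)'$, however, the error norms after $i\ge1$ steps are

$$(3/5)^i\ \text{ for }\mathbf X_1,\qquad (2/3)^i/\sqrt2\ \text{ for }\mathbf X_2.$$

For every $i\ge4$, the smaller CDS gives the iterate that is farther from $\theta^*$ and has lower likelihood. The iteration-by-iteration comparisons in [2, Theorems 4 and 5] therefore fail as stated (take $\mathbf A=\boldsymbol\Pi=\mathbf I$ there). The guarantee in Theorem 1 concerns the worst case, and the supremum in (1) cannot be removed.
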